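\documentclass[12pt,reqno]{amsart}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\BR}{\mathbb R}
\newcommand{\BE}{\mathbb E}
\newcommand{\CP}{\mathcal P}
\newcommand{\CD}{\mathcal D}
\newcommand{\CF}{\mathcal F}
\newcommand{\CG}{\mathcal G}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title{The Value of Foresight in Routing Electric Vehicles to Charging Stations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An operator who knew when vehicles would ask to charge and when chargers would come free could plan routes in advance. This paper bounds the value of that knowledge in networks of arbitrary size and layout. Requests are Poisson, charging times are exponential with a rate that depends only on the station, and congestion is measured by the capacity-weighted mean-square deviation of the station loads from one. For any policy that foresees all requests and all potential completion times, we construct an online policy with the \emph{same routing rates}, hence the same social cost. After spare chargers are added on the scale of the clairvoyant policy's fluctuations, its congestion is larger by at most a constant factor, up to an additive term corresponding to one vehicle per station. The constant depends only on the ratio of the fastest to the slowest charging rate. Both optima are characterized, to this accuracy, by one static convex program. The online policy uses network-wide information, and we do not claim that it is efficiently computable.
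\end{abstract}
\maketitle

\section{Introduction and model}

Charging an electric vehicle (EV) is slow and chargers are expensive, so a charging network should have neither long queues nor many idle chargers. Steering drivers between stations helps with both, at the price of detours. Yudovina and Michailidis \cite{YM} studied this trade-off using the greedy primal-dual and shadow routing methods of \cite{GPD,ST}. Their analysis fixes the number of stations and lets each station grow. They argued that well connected stations can share their spare capacity, and asked how a network should be arranged to exploit this.

With many stations, it is not clear what the best routing policy for a given arrangement can achieve. The question is easier in hindsight. It is then essentially a matching problem, in space and time, between requests and the moments at which chargers come free. We ask whether the hindsight answer is the right one, or whether some networks can pool their capacity only with the help of foresight. We show that, up to constants, it is the right one in every network covered by the assumptions below.

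The model is as follows. There are stations $j=1,\dots,n$. Station $j$ has $N_j\ge1$ chargers and an unlimited first-come first-served queue. There are finitely many EV types $i$, which encode location and technology. Type $i$ makes requests at rate $\lambda_i>0$, can use a nonempty set of stations, and incurs a cost $c_i(j)$ at station $j$. Each request is assigned on arrival.

Let $\CP$ be the convex set of matrices $\pi$ whose $i$th row is a probability distribution on the stations usable by type $i$, and put $a_j(\pi)=\sum_i\lambda_i\pi_{ij}$. Let $A_{ij}(t)$ count the assignments of type $i$ to station $j$ up to time $t$, and let $A_j=\sum_iA_{ij}$. A policy has \emph{routing matrix} $\bar\pi$ if $\BE A_{ij}(T)/T\to\lambda_i\bar\pi_{ij}$ for all $i,j$. Its social cost is then $\sum_{i,j}\lambda_i\bar\pi_{ij}c_i(j)$.

Let $X_j(t)$ be the number of vehicles charging or waiting at station $j$. The \emph{mismatch} of a policy is
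\begin{equation}\label{Q}
Q=\limsup_{T\to\infty}Q_T,\qquad Q_T=\frac1T\int_0^T\sum_j\frac{\BE\,(X_j(t)-N_j)^2}{N_j}\,dt .
\end{equation}
The summand equals $N_j\BE(X_j/N_j-1)^2$, so it penalizes waiting vehicles and idle chargers alike. We write $\Delta=\sum_j1/N_j$ for the mismatch of being one vehicle off at every station.

A highway illustrates the difficulty. Suppose each driver will use either of two adjacent stations. A brief surge can be absorbed next door, but a lasting one has to be passed along many stations. Surges of all durations compete for the same flexible drivers. A clairvoyant policy can arrange for the resulting flows to cancel partly. A policy that treats each time scale separately gives up this cancellation.

Online policies that match hindsight are known in special geometries. Shor \cite{Shor} attained the planar matching rate of Ajtai, Koml\'os and Tusn\'ady \cite{AKT} in online bin packing. Kanoria \cite{K1} found order-optimal dynamic matching policies for uniform demand in a cube of dimension at least two, and recently closed the remaining logarithmic gap on the line \cite{K2}. Kanoria, Montanari, Tse and Zhang \cite{KMTZ} treated energy storage on one- and two-dimensional grids, up to logarithmic factors. For two-choice allocation on more general graphs, Bansal and Feldheim \cite{BF} and Okechukwu \cite{O} bound the largest imbalance, with polylogarithmic factors in the number of nodes.

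These works use other objectives, so they are not formal special cases of ours. We know of no earlier comparison of this kind whose constant is independent of the geometry. Nor is one automatic: in admission control with fixed capacity, foresight can be worth an unbounded factor \cite{SSX,Bray}.

\subsection{Modeling assumptions}
We first specify the stochastic primitives.

\begin{assumption}\label{A1}
Requests of different types form independent Poisson processes. Charging times at station $j$ are exponential with rate $\mu_j$, and time is scaled so that $1\le\mu_j\le\bar\mu$. The network starts empty.
\end{assumption}

We generate completions by uniformization. Station $j$ has an independent Poisson process $S_j$ of \emph{rings}, or potential completions, with rate $r_j=\mu_jN_j$. At a ring, a fresh coin with success probability $\min(X_j,N_j)/N_j$ decides whether a vehicle leaves. If none does, the ring is \emph{wasted}. At a full station every ring is a completion.

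We next specify what each kind of policy knows.

\begin{assumption}\label{A2}
An \emph{online} policy sees past requests, rings and coins. A \emph{clairvoyant} policy also knows, from time $0$, all future requests with their types and all future rings, but not future coins. Both know the parameters and may randomize.
\end{assumption}

An online policy needs only physical observations, since a station can simulate its own wasted rings.

Throughout, $C$ denotes a constant that depends only on $\bar\mu$ and may change from line to line. We write $|\cdot|$ for the Euclidean norm and $\norm{\cdot}_p$ for the $L^p$ norm of a random variable.

Section~\ref{S2} states the main results. Section~\ref{S3} gives an algorithm for Brownian input, and Section~\ref{S4} adapts it to discrete vehicles. Section~\ref{S5} discusses consequences and limitations. The longer proofs are in the appendices.

\section{A static program and the value of foresight}\label{S2}

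Our main result is the following.

\begin{theorem}\label{T1}
Let Assumptions~\ref{A1} and~\ref{A2} hold. Suppose that, with capacities $(N_j)$, some clairvoyant policy has routing matrix $\bar\pi$ and mismatch $Q<\infty$. Then there are numbers $\sigma_j\ge1$ with
\[
\sum_j\sigma_j^2/N_j\le C(Q+\Delta)
\]
such that, for every $K\ge C$, the network with capacities $N_j'=N_j+\lceil K\sigma_j\rceil$ admits an online policy for which
\begin{enumerate}
\item the routing matrix is $\bar\pi$;
\item the mismatch is at most $CK^2(Q+\Delta)$;
\item at each station, the expected long-run fraction of time with no free charger is at most $C/K$.
\end{enumerate}
\end{theorem}

The constant does not depend on the number of stations or types, the station sizes, the demand, or which types can use which stations. No limit is taken, and no resource pooling condition is assumed.

To see the scale of the added capacity, write $Q+\Delta=\epsilon^2\sum_jN_j$, so that the clairvoyant keeps loads within about $\epsilon$ of one. By the Cauchy--Schwarz inequality, the total number of chargers grows by a factor of at most $1+CK\epsilon$.

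We prove Theorem~\ref{T1} by comparing both kinds of policy with a program in which time does not appear. Fix $\bar\pi\in\CP$ and set
\[
\bar a_j=a_j(\bar\pi),\qquad R_j=\frac{\bar a_j}{\mu_j},\qquad u_j(\pi)=\frac{a_j(\pi)-\bar a_j}{\sqrt{r_j}},\qquad\tau_k=2^{-k}.
\]
Let $g_1,g_2,\dots$ be independent standard Gaussian vectors in $\BR^n$. A \emph{plan} of depth $L$ is a measurable function $\Pi=\Pi(g_1,\dots,g_L)\in\CP$ with $\BE\Pi=\bar\pi$. Its increments and its \emph{defect} are
\begin{gather*}
d_k=\BE[u(\Pi)\mid g_1,\dots,g_k]-\BE[u(\Pi)\mid g_1,\dots,g_{k-1}],\\
\CD(\Pi)=n\tau_L+\sum_{k=1}^L\BE\bigl|\sqrt{\tau_k}\,g_k+\tau_kd_k\bigr|^2 .
\end{gather*}
Here $\sqrt{\tau_k}g_k$ stands for the noise accumulated in time $\tau_k$, and $d_k$ for the rerouting used to cancel it. The constraint $\Pi\in\CP$ makes all time scales share the same flexible demand. For each $L$, minimizing the defect is a convex quadratic program in $\Pi$. Define
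\[
\Theta(N,\bar\pi)=\inf_{L,\Pi}\CD(\Pi)+\sum_j\frac{1+(N_j-R_j)^2}{N_j}.
\]

\begin{theorem}\label{T2}
Let Assumptions~\ref{A1} and~\ref{A2} hold.
\begin{enumerate}
\item[(a)] If a clairvoyant policy has routing matrix $\bar\pi$ and mismatch $Q<\infty$, then $R_j\le N_j$ for all $j$, and $\Theta(N,\bar\pi)\le C(Q+\Delta)$.
\item[(b)] If $R_j\le N_j$ for all $j$, then the conclusions of Theorem~\ref{T1} hold with $\Theta(N,\bar\pi)$ in place of $Q+\Delta$.
\end{enumerate}
\end{theorem}

The two parts together give Theorem~\ref{T1}. Part (a) is proved in Appendix~\ref{appA}, and part (b) in the next two sections.

Since online policies are a special case of clairvoyant ones, the theorem also determines the optimum over capacities. For each $\bar\pi$, the following three infima over $N\ge R$ agree within a factor $C$: that of $Q+\Delta$ for online policies with routing matrix $\bar\pi$, the same for clairvoyant policies, and that of $\Theta(N,\bar\pi)$.

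The optimal defect can be read as an effective number of separate pools. The constant plan has defect exactly $n$. If no driver has a choice, it is the only plan, and we recover square-root staffing \cite{HW} at each station. On the other hand, $u(\pi)$ is always orthogonal to $(\sqrt{r_j})_j$, so every plan has defect at least $1$.

\section{The Cascade algorithm}\label{S3}

We first turn a plan into an online rule for Brownian noise. Noise is collected in short windows. Part of it is cancelled by rerouting, and the residual is passed to a window twice as long.

The danger is that residuals become correlated across stations, and so become harder to cancel than the original noise. Even a constant loss at each level would compound. The next lemma shows that the residual can be kept below the original noise in the convex order, with no loss at all. It rests on a theorem of Gozlan and Juillet \cite{GJ}.

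\begin{lemma}\label{L3}
Let $g$ be standard Gaussian in $\BR^n$, let $d=d(g)$ be bounded and centered, and let $x\sim N(0,\tau I)$. There are a map $b:\BR^n\to\BR^n$ and random vectors $g',y$, defined jointly with $x$, such that
\begin{enumerate}
\item $g'$ is standard Gaussian and $\BE[\tau d(g')\mid x]=b(x)$;
\item $y\sim N(0,\tau I)$ and $\BE[y\mid x]=x+b(x)$;
\item $\BE|x+b(x)|^2\le\BE|\sqrt\tau g+\tau d(g)|^2$.
\end{enumerate}
\end{lemma}

Fix a plan $\Pi$ of depth $L$. We may assume that it depends on each $g_k$ only through a \emph{label} with finitely many values. Indeed, conditioning $\Pi$ on fine finite partitions gives a plan whose defect is arbitrarily close. Then $d_k$ is a function of the first $k$ labels.

A \emph{window} of level $k\in\{1,\dots,L\}$ is an interval $J=[m\tau_k,(m+1)\tau_k)$ with integer $m\ge-2$ and $\sup J\le2$. Its \emph{action interval} is $J^+=J+2\tau_k$. For $k\ge2$, its \emph{supervisor} $J^*$ is the window of level $k-1$ whose action interval contains $J^+$. A direct calculation gives
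\begin{equation}\label{order}
\sup J^*=2\lfloor m/2\rfloor\tau_k\le\inf J .
\end{equation}
Each window receives a label. Its \emph{history} $H_J$ is $H_{J^*}$ followed by that label, with $H_{J^*}$ empty at level $1$.

\medskip\noindent\textbf{Cascade Algorithm.} The input is a standard Brownian motion $W$ in $\BR^n$ on $[0,2]$.
\begin{enumerate}
\item Windows at negative times receive the labels of independent standard Gaussian vectors. The other windows are processed in order of their right endpoints, shorter windows first.
\item At level $L$, the input $x_J$ is the increment of $W$ over $J$. At other levels, $x_J=y_{J'}+y_{J''}$, where $J',J''$ are the halves of $J$.
\item At level $k$, apply Lemma~\ref{L3} with $\tau=\tau_k$ and $d=d_k(H_{J^*},\cdot)$. Put $b_J=b(x_J)$ and $e_J=x_J+b_J$. Using fresh randomness, draw $(g',y_J)$ from the law of $(g',y)$ given $x=x_J$. Give $J$ the label of $g'$.
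\item At time $s$, output $\pi^\circ(s)=\Pi(H_J)$, where $J$ is the window of level $L$ with $s\in J^+$.
\end{enumerate}
\medskip

Thus noise travels from short windows to long ones, while the state of the plan travels from long windows to short ones. By \eqref{order}, the two never depend on each other circularly. Averaging the output over the artificial randomness yields the following result, proved in Appendix~\ref{appB}.

\begin{proposition}\label{P4}
Let $\Pi$ be a plan and $B$ a standard Brownian motion in $\BR^n$. There are a nonanticipating functional $\pi(t;B)\in\CP$ with $\BE\pi(t;B)=\bar\pi$, and numbers $v_j$ with $\sum_jv_j^2\le C\CD(\Pi)$, such that
\[
\Bigl\lVert4B_j(t)+\int_0^tu_j(\pi(s;B))\,ds\Bigr\rVert_4\le v_j\qquad\text{for all }j\text{ and }t\in[0,1].
\]
\end{proposition}

\section{Routing discrete vehicles}\label{S4}

The real noise has jumps, and its intensity depends on the routing decisions. We convert it into exactly Brownian input with a small delay.

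By Skorokhod's embedding, a standard scalar Brownian motion can be stopped, at a randomized stopping time with mean $1$ and all moments finite, so that its final value has the law of $\mathrm{Poisson}(1)-1$. Call such a stopped path a \emph{piece}.

In a network with capacities $N'_j\ge N_j$, thin the rings of station $j$ independently into \emph{base} rings $S_j$, of rate $r_j$, and \emph{extra} rings. The following algorithm is restarted independently at every integer time.

\medskip\noindent\textbf{Playback Algorithm.}
\begin{enumerate}
\item Station $j$ has two streams: its arrivals, with clock $T_j(t)=\int_0^ta_j(\pi(s))\,ds$, and its base rings, with clock $r_jt$. When a clock completes a unit, let $\xi$ be the number of events of the stream in that unit, minus one. Draw a \emph{genuine} piece conditioned to end at $\xi$, and put it in the stream's line.
\item At each multiple of $1/(4r_j)$, hand the oldest piece in the line to the stream's \emph{player}. If the line is empty, hand over an independent dummy piece.
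\item The player runs through its pieces in order at speed $8r_j$, and plays independent Brownian motion at that speed when it has none. Call its output $\sqrt{8r_j}\,\beta^+$. Obtain $\beta^-$ from $\beta^+$ by reversing the sign of all increments outside genuine pieces.
\item Put $B_j^\pm=(\beta^\pm_{j,\mathrm{arr}}-\beta^\pm_{j,\mathrm{ring}})/\sqrt2$. Send a request of type $i$ at time $t$ to station $j$ with probability $\pi_{ij}(t)$, where
\[
\pi(t)=\tfrac12\pi(t;B^+)+\tfrac12\pi(t;B^-).
\]
\end{enumerate}
\medskip

The average in the last step cancels the artificial part of the input. The next two statements are proved in Appendix~\ref{appC}.

\begin{proposition}\label{P5}
Suppose $R_j\le N_j$ for all $j$, and let $\sigma_j=1+\sqrt{r_j}\,v_j$. The Playback algorithm is online and has routing matrix $\bar\pi$. For $t\in[0,1]$, the process $Z_j(t)=A_j(t)-S_j(t)-(\bar a_j-r_j)t$ satisfies $\norm{Z_j(t)}_4\le C\sigma_j$.
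\end{proposition}

\begin{lemma}\label{L6}
In the setting of Proposition~\ref{P5}, let $s_j=N_j'-R_j$. If $s_j\ge C\sigma_j$, then
\[
\limsup_{T\to\infty}\frac1T\int_0^T\BE\,(X_j(t)-R_j)^2\,dt\le C(\sigma_j^2+s_j).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{T2}(b)]
Choose a plan with $\CD(\Pi)\le\Theta$. Then $\sum_j\sigma_j^2/N_j\le C\Theta$, and $s_j=N_j-R_j+\lceil K\sigma_j\rceil\ge K\sigma_j$. By Lemma~\ref{L6}, the time average of $\BE(X_j-N'_j)^2$ is at most $Cs_j^2$. Hence the mismatch is at most $C\sum_js_j^2/N_j\le CK^2\Theta$. By Chebyshev's inequality, station $j$ is full for a fraction of time at most $C(\sigma_j^2+s_j)/s_j^2\le C/K$.
\end{proof}

The policy can also be put in the price form used in \cite{YM}. At each time, replace $\pi(t)$ by a cheapest matrix in $\CP$ with the same station rates $a_j$. This leaves the law of the occupancies unchanged and cannot raise the social cost. By linear programming duality, there are prices $p_j(t)$ such that every vehicle is then sent to a minimizer of $c_i(j)+p_j(t)$. The operator only has to break ties.

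\section{Discussion and future work}\label{S5}

Theorem~\ref{T1} bears on the design question of \cite{YM}. A proposed arrangement of stations may be evaluated as though the future were known. Whatever routing rates that evaluation prescribes can be delivered online, with comparable mismatch and a comparable reserve.

In particular, consider a family of networks, of any size and shape, with $\bar\mu$ fixed. If clairvoyant policies keep $Q+\Delta$ bounded, then so do online policies, using $O\bigl((\sum_jN_j)^{1/2}\bigr)$ more chargers. In this sense, network-wide square-root staffing never requires foresight.

Several questions remain open. First, our prices use information from the whole network and are defined through high-dimensional averages. We do not know whether local or efficiently computable prices can have the same guarantee. Second, the weights $1/N_j$ in \eqref{Q} matter to the proof, because Lemma~\ref{L3} needs the noise to be isotropic in the norm that measures mismatch. Other weights and linear waiting costs are not covered. Finally, we have not treated the type-dependent charging rates allowed in \cite{YM}, or a clairvoyant who knows each vehicle's own charging time.

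\appendix

\section{Proof of Theorem~\ref{T2}(a)}\label{appA}

Let $I_j=(N_j-X_j)^+$, and let $V_j$ count wasted rings, so that $X_j=A_j-S_j+V_j$. Terms $O(1)$ and $o(1)$ refer to $T\to\infty$ in a fixed network.

\emph{Step 1: wasted rings.} A clairvoyant can correlate idleness with the rings, but only to a limited extent:
\begin{equation}\label{waste}
\BE\sum_{\text{rings }t\le T}I_j(t-)^2\le4r_j\int_0^T\BE I_j(s)^2\,ds+Cr_jT+O(1).
\end{equation}
To see this, run time backwards from $T$ and feed the rings to a single-server queue with service time $1/(2r_j)$. This gives the rings disjoint intervals of that length, each lying before its ring.

Let $m_t$ be the number of rings that arrive to this queue during the sojourn of ring $t$. The queue is M/D/1 with load $1/2$, so $\BE\sum_tm_t^2\le Cr_jT$. Since $I_j$ increases only at rings, and then by one, $I_j(t-)\le I_j(s)+m_t$ for $s$ in the interval of ring $t$. Square, average over $s$, and sum over $t$. Intervals reaching below time $0$ contribute $O(1)$, and \eqref{waste} follows.

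As $Q<\infty$, there is a sequence $T\to\infty$ along which $\BE|X(T)|$ is bounded. Along it, $\BE V_j(T)/T\to r_j-\bar a_j$, so $R_j\le N_j$. Also $\BE V_j(T)=\BE\sum_tI_j(t-)/N_j$. Cauchy--Schwarz and \eqref{waste} give
\[
\sum_j(N_j-R_j)^2/N_j\le C(Q+\Delta).
\]
It remains to construct plans with small defect.

\emph{Step 2: a Brownian motion inside the rings.} Let $B$ be a two-sided standard Brownian motion in $\BR^n$, independent of the requests, the coins and the policy's randomization. We generate the rings from $B$.

From time $0$, record the signs of the successive unit moves of $\sqrt{r_j}B_j$. These signs are independent and fair, and independent of the times of the moves, whose spacings are i.i.d.\ with mean $1/r_j$. Divide time into slots of length $1/(2r_j)$. At its start, each slot takes the oldest unused sign, or an independent fair sign if there is none. The slot signs are then independent and fair.

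A slot with sign $+$ gets no rings. A slot with sign $-$ gets a number of rings with law $2\,\mathrm{Poisson}(1/2)-\delta_0$, placed uniformly. This is a probability law because $e^{-1/2}>1/2$, and its mean is $1$. The resulting $S_j$ are independent Poisson processes of the correct rates, so the policy's performance is unchanged. Moreover,
\begin{equation}\label{couple}
\BE[dS_j\mid B]\le2r_j\,dt,\qquad\BE[r_jt-S_j(t)\mid B]=\tfrac12\sqrt{r_j}B_j(t)+\varepsilon_j(t),
\end{equation}
where $|\varepsilon_j(t)|$ is at most $2$ plus the number of unused signs. Signs are produced by a renewal process at half the rate of the slots. A Chernoff bound therefore gives $\BE\varepsilon_j(t)^2\le C$ for all $t$.

\emph{Step 3: smoothing.} Fix $L$. For $k\le L$, let $4\tau_k^{-1/2}Y_k$ be the projection of the white noise $dB$ onto the angular frequencies $16\pi/\tau_k\le|\omega|<32\pi/\tau_k$. The $Y_k$ are independent, smooth, stationary Gaussian processes, and each $Y_k(t)$ is standard Gaussian in $\BR^n$. Write $Y=(Y_k)_{k\le L}$. The derivative $\dot Y(t)$ is independent of $Y(t)$ and has independent coordinates, those of $\dot Y_k(t)$ having variance at most $C\tau_k^{-2}$.

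Condition on the whole path $Y$. The requests are independent of $Y$, so $\BE[dA_{ij}\mid Y]=\lambda_i\pi_{ij}(t)\,dt$ for some $\pi(t)\in\CP$. Define $w$ and $z$ by
\[
\BE[dV_j\mid Y]=\sqrt{r_j}\,w_j(t)\,dt,\qquad z_j(t)=r_j^{-1/2}\,\BE[X_j(t)-N_j-\varepsilon_j(t)\mid Y].
\]
Then \eqref{couple} gives
\begin{equation}\label{ode}
\dot z-w=u(\pi(t))+u^0+2\sum_k\tau_k^{-1/2}Y_k(t),
\end{equation}
where $u^0_j=(\bar a_j-r_j)/\sqrt{r_j}$ is constant.

Since the coins are fresh, $\BE[dV_j\mid Y]=\BE[I_j(t-)\,dS_j\mid Y]/N_j$. Cauchy--Schwarz and the first part of \eqref{couple} give
\[
\BE\int_0^Tw_j^2\,dt\le2N_j^{-2}\,\BE\sum_{\text{rings }t\le T}I_j(t-)^2.
\]
Together with \eqref{waste}, this yields
\begin{equation}\label{zw}
\frac1T\int_0^T\BE\bigl(|z|^2+|w|^2\bigr)\,dt\le C(Q_T+\Delta)+o(1).
\end{equation}

\emph{Step 4: the plan.} Let $\chi(t)=\min(1,t,T-t)$, and let $\theta$ be an independent time with density $\chi/(T-1)$ on $[0,T]$. With $\tilde g$ an independent standard Gaussian vector in $(\BR^n)^L$, put
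\[
g=\tfrac12Y(\theta)+\tfrac{\sqrt3}2\tilde g,\qquad\Pi_T=\BE[\pi(\theta)\mid g].
\]
Then $g$ is standard Gaussian and $\BE[Y(\theta)\mid g]=g/2$. Let $d_k$ be the increments of $\Pi_T$. By \eqref{ode}, the martingale differences of $\BE[\dot z(\theta)-w(\theta)\mid g]$ are $\eta_k=d_k+\tau_k^{-1/2}g_k$. We must bound $P=\sum_k\tau_k^2\BE|\eta_k|^2$.

Let $F(g)=\sum_k\tau_k^2\eta_k$ and $\tilde F(y)=\BE F(\frac12y+\frac{\sqrt3}2\tilde g)$. Since $F$ is the sum of a bounded function and a linear one, $\tilde F$ is smooth with bounded gradient. By orthogonality,
\begin{equation}\label{pair}
P=\frac1{T-1}\int_0^T\chi(t)\,\BE\bigl\langle\tilde F(Y(t)),\dot z(t)-w(t)\bigr\rangle\,dt,
\end{equation}
and $\BE|\tilde F(Y(t))|^2\le\BE|F|^2\le P$.

Expand $F$ in orthonormal Hermite polynomials, with coefficients $F_\alpha$. Let $|\alpha|$ be the total degree and $|\alpha_k|$ the degree in $g_k$. Then
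\[
\BE|\nabla_k\tilde F|^2=\sum_\alpha|\alpha_k|\,4^{-|\alpha|}|F_\alpha|^2\le\sum_{\alpha:\,|\alpha_k|>0}|F_\alpha|^2\le\sum_{l\ge k}\tau_l^4\,\BE|\eta_l|^2,
\]
because $\eta_l$ does not depend on $g_k$ when $l<k$. Consequently
\[
\BE\Bigl|\frac d{dt}\tilde F(Y(t))\Bigr|^2\le C\sum_k\tau_k^{-2}\sum_{l\ge k}\tau_l^4\,\BE|\eta_l|^2\le CP.
\]

Integrate the term $\dot z$ in \eqref{pair} by parts. There are no boundary terms, and $|\chi|,|\dot\chi|\le1$. Cauchy--Schwarz and \eqref{zw} then give $P\le C(Q_T+\Delta)+o(1)$.

Finally, $\BE\Pi_T\to\bar\pi$. A weak $L^2$ limit point $\Pi$ of $\Pi_T$ is therefore a plan. Since $P$ is a continuous convex function of $\Pi_T$, we have $\CD(\Pi)\le n\tau_L+C(Q+\Delta)$. Let $L\to\infty$.\qed

\section{Analysis of the Cascade algorithm}\label{appB}

Recall that $\nu'$ is below $\nu$ in the \emph{convex order} if $\int f\,d\nu'\le\int f\,d\nu$ for every convex $f$. We use three known results.
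\begin{itemize}
\item (Gozlan and Juillet \cite{GJ}.) Let $\gamma,\nu$ be laws on $\BR^n$ with finite second moments. Among the laws below $\nu$ in the convex order, the one closest to $\gamma$ in quadratic Wasserstein distance is the image of $\gamma$ under $\nabla\phi$, for a convex $\phi$ with $1$-Lipschitz gradient.
\item (Strassen \cite{Str}.) If $\nu'$ is below $\nu$ in the convex order and both have finite means, there are $U'\sim\nu'$ and $U\sim\nu$ with $\BE[U\mid U']=U'$.
\item (Nelson \cite{Nel}.) If $B,\tilde B$ are independent standard Brownian motions and $\hat B=\frac12B+\frac{\sqrt3}2\tilde B$, then $\norm{\BE[f(\hat B)\mid B]}_4\le\norm{f(\hat B)}_2$ for every real functional $f$.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{L3}]
Apply the first result with $\gamma=N(0,\tau I)$ and $\nu$ the law of $-\tau d(g)$, and put $b=-\nabla\phi$. Strassen's theorem gives (1). The gradient of a convex function is an optimal transport map, and $\nu$ is itself a candidate in the minimization. This gives (3).

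For (2), note that $x+b(x)$ is centered. It is a $1$-Lipschitz function of $x$, because $0\preceq\nabla^2\phi\preceq I$. We use the classical Brownian argument for Lipschitz functions of a Gaussian vector. Write $x=W(\tau)$. It\^o's formula for the heat extension of the map gives $x+b(x)=\int_0^\tau G_s\,dW(s)$, where the matrices $G_s$ have operator norm at most $1$. With an independent Brownian motion $\tilde W$, set
\[
y=\int_0^\tau G_s\,dW(s)+\int_0^\tau(I-G_sG_s^{\mathsf T})^{1/2}\,d\tilde W(s).
\]
By L\'evy's characterization, $y\sim N(0,\tau I)$. The second integral has mean zero given $W$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P4}]
\emph{Step 1: the inputs are fresh Gaussians.} Let $\CF_s$ be generated by $W$ up to time $s$ and by the randomness used in windows that end by time $s$. We claim that, for $J\subset[0,2]$, the input $x_J$ is $N(0,|J|I)$ and independent of $\CF_{\inf J}$.

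This is clear at level $L$. Suppose it holds for $J$. By \eqref{order}, $H_{J^*}$ is $\CF_{\inf J}$-measurable. Lemma~\ref{L3} then shows that $y_J$ is $N(0,|J|I)$ and independent of $\CF_{\inf J}$. It is also $\CF_{\sup J}$-measurable. Adding the outputs of two consecutive halves proves the claim one level up.

For the same reason, the label of $J$ has the correct law and is independent of $H_{J^*}$. So every history is distributed as the labels of $g_1,\dots,g_k$, and $\BE\pi^\circ(s)=\bar\pi$. The residuals $e_J$ of a fixed level $k$ are martingale differences, hence orthogonal, and
\[
\BE|e_J|^2\le\kappa_k^2:=\BE|\sqrt{\tau_k}g_k+\tau_kd_k|^2.
\]

\emph{Step 2: only residuals remain.} Write $\doteq$ for equality of conditional expectations given the whole path $W$. The fresh randomness of $J$ is independent of $(W,x_J,H_{J^*})$. Hence
\[
\tau_kd_k(H_J)\doteq b_J,\qquad y_J\doteq e_J .
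\]
For windows at negative times, $d_k(H_J)\doteq0$. From now on, sums run over windows in $[0,2]$.

The vector $u(\pi^\circ(s))$ is the sum of $d_k(H_J)$ over the $L$ windows whose action intervals contain $s$. Let $f_J(s)$ be the fraction of $J^+$ elapsed by time $s$. Then $\int_0^su(\pi^\circ)\doteq\sum_Jf_J(s)b_J$. At level $L$ we have $b_J=e_J-x_J$, and at other levels $b_J\doteq e_J-e_{J'}-e_{J''}$. Therefore
\begin{align*}
\zeta(s)&:=W(s)+\int_0^s\BE[u(\pi^\circ(s'))\mid W]\,ds'\\
&\doteq\Bigl(W(s)-\sum_{|J|=\tau_L}f_J(s)x_J\Bigr)+\sum_{k=1}^L\zeta_k(s),\qquad\zeta_k(s)=\sum_{|J|=\tau_k}c_J(s)e_J .
\end{align*}
Here $c_J=f_J-f_{\hat J}$, where $\hat J$ is the window of which $J$ is a half, and $c_J=f_J$ at level $1$. On $[0,2]$ we have $|c_J|\le1$, and $c_J$ vanishes outside $[\inf J,\inf J+6|J|]$.

\emph{Step 3: the levels are almost orthogonal.} The bracket in Step 2 is a Wiener integral over the last $3\tau_L$ units of time, with integrand in $[0,1]$. Its second moment is at most $3n\tau_L$. For $k\le l$,
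\[
\int_0^2\BE\langle\zeta_k,\zeta_l\rangle\,ds=\sum_{|J|=\tau_k}\BE\Bigl\langle e_J,\sum_{|J'|=\tau_l}\Bigl(\int_0^2c_Jc_{J'}\Bigr)e_{J'}\Bigr\rangle .
\]
The inner sum has at most $13\tau_k/\tau_l$ nonzero terms. They are orthogonal, and their coefficients are at most $6\tau_l$ in absolute value. So the inner sum has $L^2$ norm at most $C\sqrt{\tau_k\tau_l}\,\kappa_l$.

There are $2/\tau_k$ windows $J$, so the whole expression is at most $C2^{-(l-k)/2}\kappa_k\kappa_l$. Summing over $k$ and $l$ and using Jensen's inequality,
\begin{equation}\label{zeta}
\int_0^2\BE|\zeta(s)|^2\,ds\le C\Bigl(n\tau_L+\sum_k\kappa_k^2\Bigr)=C\CD(\Pi).
\end{equation}

\emph{Step 4: averaging.} Given $B$, form $\hat B$ as in Nelson's inequality, and let $\theta$ be independent and uniform on $[0,1]$. Run the algorithm on a Brownian motion $W$ with
\[
W(\theta+t/64)-W(\theta)=\hat B(t)/8,\qquad0\le t\le1,
\]
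its other increments being drawn independently. Then $W$ is independent of $\theta$. Define
\[
\pi(t;B)=\BE[\pi^\circ(\theta+t/64)\mid B].
\]
This lies in $\CP$ by convexity and has mean $\bar\pi$. It depends on $B$ only up to time $t$, because every window ends before its action interval begins. Moreover,
\[
4B(t)+\int_0^tu(\pi(s;B))\,ds=64\,\BE[\zeta(\theta+t/64)-\zeta(\theta)\mid B].
\]
The variable inside the last expectation depends on $B$ only through $\hat B$. Condition it on $\hat B$ first, and apply Nelson's inequality to each coordinate. This gives the stated bound with $v_j^2=C\int_0^2\BE\zeta_j(s)^2\,ds$, and \eqref{zeta} completes the proof.
\end{proof}

\section{Analysis of the Playback algorithm}\label{appC}

\begin{proof}[Proof of Proposition~\ref{P5}]
Each step uses only past observations, so the algorithm is online.

By the random time change representation, each of the $2n$ streams is an independent unit Poisson process run at its clock. All genuine and dummy pieces are therefore i.i.d. Let $\CG_t$ be generated by everything the players have played up to time $t$. The clocks are adapted to $\CG$, and so are the choices between genuine and dummy pieces. Pieces not yet started are independent of $\CG_t$.

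It follows that the $2n$ processes $\beta^+$ are independent $\CG$-Brownian motions. By L\'evy's characterization, so are the $2n$ processes $\beta^-$. Thus $B^+$ and $B^-$ are each standard Brownian motions, and $\BE\pi(t)=\bar\pi$.

Fix $j$ and drop it from the notation. The quantity $2\sqrt r\,(B^++B^-)(t)$ equals the total genuine increment played for arrivals, minus that played for rings. Also
\[
Z(t)=(A(t)-T(t))-(S(t)-rt)+\sqrt r\int_0^tu(\pi(s))\,ds .
\]
By Proposition~\ref{P4}, it suffices to show that, for each stream, the compensated count differs from the genuine increment played by at most $C\sigma$ in $L^4$. This difference has two parts.

\emph{Pieces handed over but not finished.} The successive pieces $\omega_0,\omega_1,\dots$ given to a player are i.i.d., so the player is a D/G/1 queue with load $1/2$. Its sojourn times, in units of $1/r$, have uniformly bounded moments of all orders \cite{KW}. For $l\le4rt$, piece $l$ is thus unfinished at time $t$ with probability at most $C(1+4rt-l)^{-16}$. In that case it contributes at most $2\sup|\omega_l|$. H\"older's inequality bounds the total by $C$ in $L^4$.

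\emph{Noise not yet handed over.} Let $q$ be the length of the line at time $t$. This part is a compensated Poisson increment over an interval of length at most $q+1$. The endpoints of the interval are $\CG_t$-measurable, and given them the increment is independent of $\CG_t$. Its $L^4$ norm is therefore at most $C(1+\norm q_2)^{1/2}$.

Looking back to the last handover that left the line empty gives
\[
q\le2+\sup_{0\le v\le t}\bigl(T(t)-T(t-v)-4rv\bigr),
\]
where $T$ is the clock of the stream. For rings this gives $q\le2$. For arrivals, Proposition~\ref{P4} gives
\[
T(t)-T(t-v)=\bar av+U(v)+G(v),\qquad\norm{U(v)}_4\le2\sigma,\quad\norm{G(v)}_8\le C\sqrt{rv},
\]
where $G$ collects the Brownian increments. Let $U_p,G_p$ denote the values at $v=\min(t,2^p\sigma/r)$. Since $T$ is nondecreasing and $\bar a\le r$,
\[
q\le2+\sigma+|U_0|+|G_0|+\sum_{p\ge1}\Bigl((|U_p|-2^{p-1}\sigma)^++(|G_p|-2^{p-1}\sigma)^+\Bigr).
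\]
Apply $(x-c)^+\le x^2/c$ to the terms with $U_p$, and $(x-c)^+\le x^4/c^3$ to those with $G_p$. Both series are geometric in $L^2$, so $\norm q_2\le C\sigma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L6}]
Drop the index $j$, and put $h=X-R$ and $\hat\sigma=\sigma+\sqrt s$. Consider one unit interval, and condition on the past and on $h(0)=x$. The algorithm restarts independently and ignores occupancies, so Proposition~\ref{P5} applies conditionally. We have
\[
h(t)=x+Z(t)+M(t)-\mu\int_0^t\min(h(t'),s)\,dt',
\]
where $M$ is the compensated number of wasted base rings minus successful extra rings. The martingale $M$ has unit jumps, with total intensity at most $\mu(2s+h^-)$.

Let $\phi_t(x)$ solve the same equation without $Z$ and $M$, and let $e=\sup_{t\le1}\norm{h(t)-\phi_t(x)}_4$, which is finite. The flow $\phi_t(x)$ moves monotonically toward $0$. Gronwall's inequality and Rosenthal's martingale inequality give $e\le C(\sigma+\sqrt{s+x^-+e})$, and hence
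\begin{equation}\label{flow}
e\le C\bigl(\hat\sigma+\sqrt{x^-}\bigr).
\end{equation}
Since $\mu\ge1$, we have $|\phi_1(x)|\le|x|/2$ for $x\le s$, and $\phi_1(x)\le x-s/2$ for $x>s$. So there is a constant $C_1$ with
\[
\norm{h(1)}_3\le|x|-\tfrac14\min(|x|,s)+C_1\hat\sigma .
\]

If $s/\sigma$ is large enough, then $s\ge8C_1\hat\sigma$. The right side is then at most $|x|-C_1\hat\sigma$ whenever $|x|\ge8C_1\hat\sigma$. Thus, for every $x$,
\[
\BE|h(1)|^3-|x|^3\le C\hat\sigma^3-C_1\hat\sigma x^2 .
\]
Summing over successive unit intervals shows that the long-run average of $\BE h^2$ at integer times is at most $C\hat\sigma^2$. By \eqref{flow}, the same holds for the average over all times.
\end{proof}

\end{document}
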